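# Depth Extrapolation of Attention-Only Decoders with Several Bracket Types and Training Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

One attention head can memorize one word of balanced parentheses and still complete prefixes of any depth (Richard, 2024). We extend this theorem to $k$ bracket types and $m$ training words of length $2N$. We build a closed-form decoder with two attention layers, $m+4$ heads, dimension $O(m)$ and no feed-forward network. It reproduces the training distribution to any accuracy and completes every valid prefix, however deep. Its description length is optimal up to a logarithmic factor. For a single training word two heads suffice, and this is the minimum. We then show what the second layer buys. With several bracket types, a single layer needs only three heads for all prefixes of depth at most five. At depth six it needs $\Omega(N/\log N)$ heads, whatever its dimension and precision, and $O(N)$ heads are enough. With few heads, its accuracy on an explicit test distribution decays exponentially with depth.

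## 1 Introduction

A model that has understood nesting should cope with expressions deeper than those it was trained on. Dyck languages, the well-nested strings of brackets, isolate this ability. Richard (2024, Theorem 4.1) proved that memorization and depth extrapolation can coexist: an attention head written in closed form from one word of parentheses regenerates that word, and completes every other prefix into a balanced word. That head only has to count open parentheses. The paper leaves two extensions open: several training sequences, and several bracket types, where the content of the stack matters as well as its size. Our question is: *how much attention does it take to fit an arbitrary training set and complete every prefix when brackets have types?*

Section 2 is a case study. It shows that valid prefixes of depth six can hide a table lookup. Section 3 turns this into a lower bound for one attention layer, and shows that six is exactly the depth at which the difficulty starts. A three-head layer can be arbitrarily accurate up to depth five, while at depth six every choice of its weights is close to guessing on long words.

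Section 4 contains the extension of Richard's theorem. A second layer removes the obstacle for every number of bracket types and every training set. The proofs are in the Appendix.

## 2 One head completes parentheses at every depth. What breaks with a second bracket type?

### 2.1 Prefixes that hide a lookup

A *cell* is a string of eight brackets. Its outer four letters store a bit $x=\pm1$. Its middle four letters are either a *pass*, `()()`, or a *query*, `)[((`. The table gives the effect of a cell on a stack whose top is `(`, with the top written on the right.

| Bit | Middle | Cell | Effect on the stack |
|---|---|---|---|
| $+1$ | pass | `(( ()() ))` | none |
| $-1$ | pass | `() ()() ()` | none |
| $+1$ | query | `(( )[(( ))` | the top `(` becomes `(([` |
| $-1$ | query | `() )[(( ()` | the top `(` becomes `[((` |

A *block* is a `(` followed by $\nu$ cells storing $x_1,\dots,x_\nu$, in which only cell number $u$ is a query. It is a valid prefix for every $x$ and $u$, and it leaves three brackets open. These must be closed by `]))` if $x_u=+1$ and by `))]` if $x_u=-1$. Closing a block thus amounts to looking up $x_u$, although no letter depends on both $x$ and $u$.

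### 2.2 Stratification along depth

For $\kappa\ge1$ and $N\ge6\kappa$, put $\nu=\lfloor (N-2\kappa)/(4\kappa)\rfloor$. Draw $x\in\{\pm1\}^{\kappa\times\nu}$ and $u\in[\nu]^\kappa$ uniformly and independently. Write $N-\kappa(4\nu+2)$ copies of `()`, followed by the $\kappa$ blocks given by $x$ and $u$. We call the law of this prefix $\mathcal P_{N,\kappa}$.

The prefix has length $2N-3\kappa$ and leaves $3\kappa$ brackets open, so it has exactly one completion of length $2N$. A pass cell rises at most three levels above the stack it finds. A query cell rises at most two levels above the stack it leaves. The depth is therefore at most $3\kappa+3$, which is six for one block.

## 3 Sequence generation in one attention layer

### 3.1 Notations and problem setting

Let $n=2N$, and let $\Sigma$ consist of the brackets $(_a$ and $)_a$ for $a\in[k]$. Let $\mathcal D^k_{2N}$ be the set of well-nested words of length $n$. A *prompt* is a prefix $\mathbf z=z_1\cdots z_r$ of such a word, with $0\le r<n$. It is preceded by a token $z_0=\langle\mathtt{start}\rangle$.

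We write $\tau(b)$ for the type of a bracket $b$. We set $\sigma(b)=1$ if it opens and $\sigma(b)=-1$ if it closes. Both functions vanish on the start token, and we abbreviate $\sigma_i=\sigma(z_i)$ and $\tau_i=\tau(z_i)$. The stack size is $\Delta_i=\sum_{j\le i}\sigma_j$, and the *depth* of the prompt is $\max_i\Delta_i$. The *top* is the position $t$ of the innermost unmatched opening bracket, with $t=0$ if the stack is empty.

A next token is *legal* if it yields another prefix of a word in $\mathcal D^k_{2N}$. Closing the top is legal whenever $\Delta_r>0$. Since $\Delta_r\equiv n-r\pmod 2$, any opening bracket is legal whenever $\Delta_r<n-r$.

A *decoder* starts from $\mathbf X_i=\mathbf E_{z_i}+\mathbf B_i\in\mathbb R^d$, the sum of a token embedding and a positional embedding. A layer with $H\ge1$ heads performs the update

$$\mathbf X_r\leftarrow \mathbf X_r+\sum_{h=1}^H\sum_{i=0}^r \mathtt{softmax}_i\big(\mathbf X_r\mathbf Q_h\mathbf K_h^{\mathsf T}\mathbf X_i^{\mathsf T}\big)\,\mathbf X_i\mathbf V_h .$$

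After the last layer, the next bracket is drawn from $\mathtt{softmax}(\mathbf X_r\mathbf U^{\mathsf T})$. The decoder *completes* a prompt if repeating this up to length $n$ gives a word of $\mathcal D^k_{2N}$.

This is Richard's model with several heads and layers, a residual connection and a start token. Richard also ties $\mathbf U$ to $\mathbf E$. Lemma A.1 shows that all our constructions can be tied without adding heads, dimensions or nonzero weights. Our lower bounds hold with or without tying, the residual connection and the start token.

### 3.2 Three heads reach depth five, depth six needs almost linearly many

**Theorem 3.1** (One layer). *Let $k\ge2$ and $\varepsilon\in(0,1)$.*

- ***Shallow prompts.*** *Some one-layer decoder with three heads completes every prompt of depth at most $5$ with probability at least $1-\varepsilon$.*
- ***Deep prompts.*** *For any $q\ge1$, the same is achieved for depth at most $q$ with $24N\lceil\sqrt{2q}\,\rceil$ heads. Conversely, let $N\ge6$ and $\nu=\lfloor(N-2)/4\rfloor$. If a one-layer decoder with $H$ heads completes every prompt of depth at most $6$ with probability greater than $1/2$, then*
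$$H\ge\frac{\nu}{2\log_2(2e\nu)},$$
*and $H\ge2$ when $N\ge10$.*
- ***Accuracy.*** *If $N\ge12\kappa$, every one-layer decoder with $H$ heads completes a prompt drawn from $\mathcal P_{N,\kappa}$ with probability at most*
$$2^{-\kappa}\exp\Big(12\kappa^2\sqrt{H\ln(eN)/N}\Big).$$

*The negative statements hold in every dimension and for arbitrary real weights.*

**Scaling.** At every fixed depth $q\ge6$, the number of heads needed lies between $\Omega(N/\log N)$ and $O(N)$. For fixed $\kappa$ and $H=o(N/\log N)$, accuracy is at most $2^{-\kappa}+o(1)$, the rate of tossing a coin for each block. If $H\le N/(900\kappa^2\ln(eN))$, accuracy is at most $(3/4)^\kappa$. The bounds apply to all weights, so no training method avoids them.

**Completion and recognition.** Bhattamishra et al. (2024) show that a one-layer Transformer *recognizing* two-type Dyck words of depth two, with width $d$ and $p$-bit precision, needs $Hd(p+\log N)=\Omega(N)$. Their model has a feed-forward network, but the bound gives nothing when width or precision is unrestricted. It also does not transfer to completion, where the input is always valid and depth two is easy.

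**Degree arguments.** Head bounds that are free of dimension and precision are known for parity and symmetric functions, and by counting for almost all Boolean functions (Hsu, 2026; Rajaraman et al., 2026; Viswanathan et al., 2026). The bounds for explicit families there rest on polynomial degree. Degree cannot give our bound, because Eq. (2) below identifies the type of the top by a polynomial of degree $O(\sqrt q)$. We use instead the position-splitting method of Kozachinskiy et al. (2025). The cells of Section 2 make it applicable when only valid prefixes may be presented.

## 4 Generation of a Dyck language with two attention layers

Yao et al. (2021) generate Dyck words with $k$ types using two layers, by attending to the last opening bracket at the current stack size. We borrow that idea. Wen et al. (2023) analyze two-layer solutions of bounded depth, and Hayakawa and Sato (2024) replace positional encodings with a start token and a third layer. These constructions use feed-forward networks and layer normalization, and do not aim to fit a given training set. Here softmax is the only nonlinearity, and one set of weights must both fit and extrapolate.

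### 4.1 Closed-form decoders that fit any training set and complete any prefix

**Theorem 4.1** (Closed-form decoder for $\mathcal D^k_{2N}$). *Take $k,N,m\ge1$, $\varepsilon\in(0,1)$, and any training words $\mathbf s^1,\dots,\mathbf s^m\in\mathcal D^k_{2N}$ with empirical distribution $\mu$. There is an explicit two-layer decoder with $m+4$ heads in total, dimension $d\le8m+17$ and $O(mN+k)$ nonzero weights, each bounded by a polynomial in $N,k,m,\ln(1/\varepsilon)$, with the following properties.*

- ***Memorization.*** *If a prompt $\mathbf p$ is a prefix of a training word, the law of its completion is within total variation $\varepsilon$ of $\mu(\cdot\mid\mathbf p)$. If $\varepsilon\le1/(2m)$, the training cross-entropy is within $2m^2\varepsilon$ of its minimum over all predictors.*
- ***Generalization.*** *Every prompt, of any depth, is completed with probability at least $1-\varepsilon$.*

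*When $m=1$, both properties can also be obtained with one head per layer, $d=15$ and $O(N+k)$ weights, which are then exponentially large in $N$.*

Richard's theorem is the case $k=m=1$, where its single head remains the smaller model. In Theorem 4.1 the dimension and the number of heads depend on neither the length, the depth nor the number of types. Prompts may even contain types absent from the training words.

**Layers and heads.** Let $k\ge2$ and $\varepsilon<1/2$. By Theorem 3.1, no single layer with $o(N/\log N)$ heads has the generalization property. For $N\ge10$, the two heads used when $m=1$ are the fewest possible.

### 4.2 Description length

**Proposition 4.2.** *The decoder with $m+4$ heads can be stored in $O\big((mN+k)\log(2Nkm/\varepsilon)\big)$ bits. Conversely, let $m^2\le|\mathcal D^k_{2N}|$ and $\varepsilon<1/(2m)$. If a family of predictors indexed by $L$-bit strings achieves the memorization property for every training set, then $L\ge\frac m2\big(N\log_2(2k)-1\big)$.*

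For $k\le mN$ and $\varepsilon=1/(3m)$, the two bounds differ by a factor $O(\log(2mN))$. Up to that factor, extrapolating to all depths takes no more storage than memorizing.

## 5 Discussion

Memorization and depth extrapolation remain compatible for all training sets and any number of bracket types, but types change the architecture required. Two layers need a number of heads independent of the length. One layer needs almost linearly many from depth six on.

Several questions remain. First, can the logarithm in Theorem 3.1 be removed, and is the factor $\sqrt q$ needed? For unrestricted depth our bounds are $\Omega(N/\log N)$ and $O(N^{3/2})$. Second, our one-layer constructions use dimension $O(N+k)$ and large weights, and our lower bounds assume a linear readout. Does the threshold move under other conventions? Finally, we have not shown that gradient descent finds the decoders of Theorem 4.1.

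# Appendix

## A.1 Preliminaries

The *level* of the bracket at position $i$ is $\mathrm{lev}(i)=\max(\Delta_{i-1},\Delta_i)=(\Delta_{i-1}+\Delta_i+1)/2$. Matched brackets have the same level and type. The unmatched ones have levels $1,\dots,\Delta_r$. The part of a prompt after the top $t$ is balanced. Hence $\Delta_t=\Delta_r$, and every bracket after $t$ has level greater than $\Delta_r$.

All our decoders are *split*: each coordinate is either a work coordinate or an output coordinate. The matrix $\mathbf E$ vanishes on output coordinates, $\mathbf U$ vanishes on work coordinates, and heads read only work coordinates. We identify a vector written to the output coordinates with the logit vector in $\mathbb R^\Sigma$ that it produces.

**Lemma A.1.** *The logits of a split decoder can be approximated arbitrarily well by a decoder with $\mathbf U_b=\mathbf E_b$ for all $b\in\Sigma$, the same layers, heads and dimension, and no more nonzero weights.*

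*Proof.* Write vectors as (work, output), and set $\mathbf U_{\langle\mathtt{start}\rangle}=0$. Use the embeddings $(\eta\mathbf E^w_b,\eta\mathbf U^o_b)$ and $(\eta\mathbf B^w_i,\eta^{-1}\mathbf B^o_i)$. Divide each $\mathbf Q_h$ and $\mathbf K_h$ by $\eta$, and the work-to-output block of each $\mathbf V_h$ by $\eta^2$. The attention weights are unchanged, and the state becomes $(\eta\mathbf X_r^w,\ \eta^{-1}\mathbf X^o_r+\eta\mathbf U^o_{z_r})$. The tied logit of $b$ is
$$\mathbf X^o_r\cdot\mathbf U^o_b+\eta^2\big(\mathbf X_r^w\cdot\mathbf E^w_b+\mathbf U^o_{z_r}\cdot\mathbf U^o_b\big).$$
There are finitely many prompts, so the error vanishes uniformly as $\eta\to0$. $\square$

## A.2 Proof of Theorem 3.1

### A.2.1 Constructions

We start with a lemma based on partial fractions, a device that Rajaraman et al. (2026) and Viswanathan et al. (2026) use for symmetric functions.

**Lemma A.2.** *Let $w_r(i)\ge0$ be given numbers, let $v:\Sigma\to\mathbb R^\Sigma$, and let $F$ be a polynomial of degree at most $D$. With one-hot token and position coordinates, $D+1$ heads can add to the logits, with arbitrarily small error on all prompts,*
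$$\Big(\sum_{i=1}^r w_r(i)v(z_i)\Big)\,F\Big(\sum_{i=1}^r w_r(i)\sigma_i\Big).$$

*Proof.* By continuity we may assume that all $w_r(i)>0$. Let $C$ be large. Give position $i\ge1$ the score $\ln w_r(i)+\ln(2+\sigma_i)$ and the value $\rho\,v(z_i)/(2+\sigma_i)$. Give position $0$ the score $\ln\big(C-2\sum_{i=1}^r w_r(i)\big)$ and the value $0$. These scores are bilinear in the one-hot coordinates. The head outputs
$$\frac{\rho}{C+y}\sum_{i=1}^r w_r(i)v(z_i),\qquad y=\sum_{i=1}^r w_r(i)\sigma_i .$$
Use $D+1$ such heads, with constants $C+j$ and with the coefficients $\rho_j$ of the expansion
$$\frac{C^{D+1}F(y)}{\prod_{j=0}^D(C+j+y)}=\sum_{j=0}^D\frac{\rho_j}{C+j+y}.$$
As $C\to\infty$, the left side tends to $F(y)$ at each of the finitely many values of $y$. $\square$

*Proof for shallow prompts.* For $r\le n-3$ put $\omega_r(i)=2^i$ and $\theta_r=3$. For $r\ge n-2$ put $\omega_r(i)=1$ and $\theta_r=1$. With $\delta_a$ the unit vectors of $\mathbb R^k$, and with sums over $1\le i\le r$, define
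$$Y_r=\sum_{\substack{i\equiv r\ (2)\\ \sigma_i=1}}\omega_r(i)\,\delta_{\tau_i}-\sum_{\substack{i\not\equiv r\ (2)\\ \sigma_i=-1}}\omega_r(i-1)\,\delta_{\tau_i}.\tag{1}$$
Since $\Delta_i\equiv i\pmod 2$, the brackets in (1) are exactly those whose level has the parity of $\Delta_r$.

Suppose that the depth is at most $5$ and that $\Delta_r\ge\theta_r$. We claim that coordinate $\tau_t$ of $Y_r$ exceeds every other coordinate by at least $1$.

- If $r\ge n-2$, then $\Delta_r\in\{1,2\}$. Matched pairs cancel, and the top is the only unmatched bracket of the right parity. So $Y_r=\delta_{\tau_t}$.
- If $r\le n-3$, then $\Delta_r\ge3$. A bracket after $t$ that occurs in (1) has level at least $\Delta_r+2$, hence exactly $5$. It is adjacent to its partner, and the two cancel. The top contributes $2^t\delta_{\tau_t}$. Before $t$, each of the weights $2^{t-2},2^{t-4},\dots$ occurs at most twice, for a total $\ell_1$ norm of at most $\frac23 2^t$. The gap is at least $2^t/3>1$, because $t\ge3$.

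Give opening brackets the logit $0$, and give $)_a$ the logit
$$\gamma\big[Y_r(a)+C(\Delta_r-\theta_r+\tfrac12)\big],$$
where $C\ge2+2\max|Y_r(a)|$, the maximum being over all prompts and types. By Lemma A.2 with $D=0$, this takes one head for each sum in (1) and one for $\Delta_r$. The remaining term is stored in $\mathbf B_r$.

Let $\gamma$ be large. If $\Delta_r\ge\theta_r$, the decoder closes the top with probability at least $1-\varepsilon/n$. Otherwise it opens a bracket with at least that probability. Opening is legal because $\Delta_r<\theta_r\le n-r$, and it gives stack size at most $3$. The depth thus stays at most $5$, and a union bound concludes. $\square$

*Proof of the upper bound for depth $q$.* We need a polynomial concentrated at $0$, of the kind used by Borwein, Erdélyi and Kós (1999). Let $D=\lceil\sqrt{2q}\,\rceil$, let $T_D$ be the Chebyshev polynomial, and put
$$f(y)=\left(\frac{q\,\big(1-T_D(1-2y/q)\big)}{2D^2y}\right)^2 .$$
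Since $T_D(1)=1$ and $T_D'(1)=D^2$, this is a polynomial of degree $2D-2$ with $f(0)=1$. Since $|T_D|\le1$ on $[-1,1]$, we have $0\le f(l)\le1/(4l^2)$ for $1\le l\le q$. Thus $\sum_{l=1}^qf(l)<1/2$. Consider
$$Y_r=\sum_{i=1}^r\sigma_i\,f\big(\Delta_r-\mathrm{lev}(i)\big)\,\delta_{\tau_i}.\tag{2}$$
Matched pairs cancel, so $Y_r=0$ if the stack is empty. Otherwise coordinate $\tau_t$ is at least $1$ and the others are below $1/2$. Give $)_a$ the logit $\gamma Y_r(a)$, and give opening brackets the logit $3\gamma/4$. For large $\gamma$, with probability at least $1-\varepsilon/n$, the decoder closes the top if there is one and opens a bracket otherwise. Both moves are legal and keep the depth at most $q$.

It remains to compute (2). Fix $i\in[n-1]$, and put $y=\sum_{i<j\le r}\sigma_j$ and $W=\sum_{i<j\le r}v(z_j)$. Apply Lemma A.2 with weight $0$ before $i$, weight $\vartheta\in\{0,1,2\}$ at $i$, and weight $1$ after $i$. It provides
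$$\Phi_\vartheta[F]=\big(W+\vartheta v(z_i)\big)F(y+\vartheta\sigma_i)$$
when $r\ge i$, and $0$ when $r<i$. Let $\tilde F(y)=F(y+1)+F(y-1)$. Then $\tilde F(y+\sigma_i)=F(y+2\sigma_i)+F(y)$, so $W$ cancels in
$$\Phi_2[F]-\Phi_1[\tilde F]+\Phi_0[F]=v(z_i)\big(F(y+2\sigma_i)-F(y)\big).$$

We use this identity twice.

- Take $v(b)=\delta_{\tau(b)}$ on opening brackets and $0$ elsewhere, with $F(y+2)-F(y)=f(y)$.
- Take $v(b)=-\delta_{\tau(b)}$ on closing brackets and $0$ elsewhere, with $F(y-2)-F(y)=f(y-1)$.

Both difference equations have polynomial solutions of degree $2D-1$. The quantity $\Delta_r-\mathrm{lev}(i)$ equals $y$ if $z_i$ opens and $y-1$ if it closes. The two expressions therefore add up to term $i$ of (2). The total number of heads is $(n-1)\cdot6\cdot2D\le24ND$. $\square$

### A.2.2 Lower bounds

We use the following theorem of Warren (1968). *If $J\ge v$, then $J$ real polynomials of degree at most $D$ in $v$ variables take at most $(4eDJ/v)^v$ sign vectors in $\{\pm1\}^J$.* With $D=H$ and $v=2H$ the bound is $(2eJ)^{2H}$. This also holds for $J<2H$, since there are only $2^J$ sign vectors.

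**Reduction to polynomials.** Fix a one-layer decoder with $H$ heads, and take the prompt of Section 2.2 given by $(x,u)$. For $y\in\{\pm1\}^\kappa$ and $j\in[\kappa]$, append the closing triples corresponding to $y_\kappa,\dots,y_{j+1}$, whether or not they are correct. Let $\varphi_j(x,u,y)$ be the logit of `]` minus that of `)` on the resulting string.

Fix $j$ and the last token of the string, which has at most two possible values. The last position and its embedding are then fixed. In each head, the exponentiated score and the value at position $i$ depend only on $(i,z_i)$. The second and seventh letters of the cells depend only on $x$, and all other letters depend only on $(u,y)$. Splitting the softmax sums accordingly gives
$$\varphi_j(x,u,y)=\text{const}+\sum_{h=1}^H\frac{p_h(x)+p'_h(u,y)}{w_h(x)+w'_h(u,y)},\tag{3}$$
with positive denominators. Clear these denominators. For any real $\xi_j$, the sign of $\varphi_j-\xi_j$ becomes the sign of a polynomial of degree at most $H$ in the $2H$ numbers $p_h(x),w_h(x)$. Its coefficients do not depend on $x$.

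**Depth six.** Take $\kappa=1$ and $\xi_1=0$. Success with probability above $1/2$ forces $\operatorname{sign}\varphi_1(x,u)=x_u$ for all $x$ and $u$. So $\nu$ polynomials take all $2^\nu$ sign vectors, and $2^\nu\le(2e\nu)^{2H}$. This is the stated bound.

If $H=1$, the polynomial has the form $P(x)+P'(u)$. When $N\ge10$ we have $\nu\ge2$. The choice $(x_1,x_2)=(1,-1)$ then forces $P'(1)>P'(2)$, and the choice $(-1,1)$ forces the reverse. Hence $H\ge2$.

**Accuracy.** The statement is a direct-product bound, in the spirit of those for random access codes (Ben-Aroya et al., 2008). We prove it by counting and a moment estimate.

Let $y^*=(x_{j,u_j})_{j\le\kappa}$ be the vector of correct answers. Given correct earlier outputs, the first bracket that closes block $j$ is correct with probability at most $1/(1+e^{-y^*_j\varphi_j(x,u,y^*)})$. Let $\xi_1,\dots,\xi_\kappa$ be independent standard logistic variables. The completion is unique, so its probability is at most
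$$\mathbb P_\xi\big[\operatorname{sign}\big(\varphi_j(x,u,y^*)-\xi_j\big)=y^*_j\text{ for all }j\big].\tag{4}$$

Fix $\xi$ outside the null set on which some $\xi_j$ equals a value of $\varphi_j$. Define $\Gamma_x(u)=y$ by setting $y_j=\operatorname{sign}(\varphi_j(x,u,y)-\xi_j)$ for $j=\kappa,\dots,1$ in turn. This is well defined because $\varphi_j$ uses only $y_{j+1},\dots,y_\kappa$. The event in (4) is $\Gamma_x(u)=y^*$.

The function $\Gamma_x$ is determined by the signs of at most $2\kappa$ families of polynomials, one for each choice of $j$ and last token. Each family has at most $J=(2\nu)^\kappa$ members. So $\Gamma_x$ ranges over a set $\mathcal G$ of size at most $(2eJ)^{4H\kappa}$. Since $4\nu\le N$, we have $2eJ\le(eN)^\kappa$, and
$$|\mathcal G|\le e^{\kappa\Lambda},\qquad\Lambda=4H\kappa\ln(eN).$$

For a fixed $\Gamma\in\mathcal G$, let $\alpha_\Gamma(x)=\mathbb P_u[\Gamma(u)=y^*]$. For an integer $\ell\ge1$, the moment $\mathbb E_x\alpha_\Gamma^\ell$ is the probability that $\Gamma$ is right on $\ell$ independent draws of $u$. Given the draws, this probability is at most $2^{-M}$, where $M$ is the number of distinct entries of $x$ queried. Each of the $\kappa\ell$ queries repeats an earlier one with conditional probability at most $(\ell-1)/\nu$. Therefore
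$$\mathbb E_x\alpha_\Gamma^\ell\le\Big(\tfrac12\big(1+\tfrac{\ell-1}{\nu}\big)\Big)^{\kappa\ell}.$$
By Jensen's inequality,
$$\mathbb E_x\,\alpha_{\Gamma_x}(x)\le\Big(\sum_{\Gamma\in\mathcal G}\mathbb E_x\alpha_\Gamma^\ell\Big)^{1/\ell}\le2^{-\kappa}\exp\Big(\frac{\kappa\Lambda}{\ell}+\frac{\kappa(\ell-1)}{\nu}\Big).$$
With $\ell=\lceil\sqrt{\nu\Lambda}\,\rceil$, the exponent is at most $2\kappa\sqrt{\Lambda/\nu}$. For $N\ge12\kappa$ we have $\nu\ge N/(8\kappa)$, so the exponent is at most $2\sqrt{32}\,\kappa^2\sqrt{H\ln(eN)/N}$. Averaging over $\xi$ and using $2\sqrt{32}<12$ finishes the proof. $\square$

## A.3 Proof of Theorem 4.1

We use two elementary facts about softmax. First, changing every logit by at most $\delta$ moves the distribution by at most $\delta$ in total variation. Second, suppose a head has scores $\beta S(r,i)$, and one position beats all others in $S$ by at least $1$. We say that the head *selects* that position. If its values have sup norm at most $R$, its output is within $2Rne^{-\beta}$ of the selected value.

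### A.3.1 Any number of training words

**Target logits.** Fix a bijection $c:\Sigma\to[2k]$, and let $\gamma=\ln(8kn/\varepsilon)$. For $b\in\Sigma$, define the logit vector $\pi_b(b')=-\gamma(c(b')-c(b))^2$. All these vectors lie in the span of the three functions $1,c,c^2$.

Let $g$ map $(_a$ to $)_a$ and the start token to $(_1$. The *default* token of a prompt with top $t$ is $g(\mathbf z)=g(z_t)$. It is always legal.

Let $\mathbf p$ be a prompt that is a prefix of a training word. Its *owner* is the least $j$ such that it is a prefix of $\mathbf s^j$. Let $m_{\mathbf pb}$ count the training words that begin with $\mathbf pb$. If only one $b$ has $m_{\mathbf pb}>0$, put $\lambda_{\mathbf p}=\pi_b$. Otherwise call $\mathbf p$ *branching*, and put
$$\lambda_{\mathbf p}(b)=\begin{cases}\gamma+\ln m_{\mathbf pb}&\text{if }m_{\mathbf pb}>0,\\0&\text{otherwise.}\end{cases}$$
The prefix tree has at most $m$ leaves. So there are at most $m-1$ branching prefixes, with at most $2m-2$ children in total.

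We aim for the logits $\lambda_{\mathbf z}$ on training prefixes and $\pi_{g(\mathbf z)}$ on all other prompts. The nonzero columns of $\mathbf U$ are $1,c,c^2$ and the vectors $\lambda_{\mathbf p}$ of the branching prefixes. This takes at most $m+2$ output coordinates.

**Embeddings.** The token embedding has ten coordinates:

- the indicators of the start token and of closing brackets;
- $\sigma$, $\sigma/(2+\sigma)$, $\ln(2+\sigma)$, $c$ and $\ln c$, all five set to zero on the start token;
- the three coefficients of $\pi_{g(\cdot)}$, set to zero on closing brackets.

The positional embedding $\mathbf B_i$ stores $1$, $\ln(n-i)$ and $\ln(2n-2i)$. For each $j$, it stores $c(s^j_i)$ and $P^j_i=\sum_{l=1}^ic(s^j_l)^2$, both zero at $i=0$. It also encodes
$$y^j_i=\begin{cases}\lambda_{\mathbf p}-\pi_{g(\mathbf p)}&\text{if }i\ge1\text{ and }j\text{ owns }\mathbf p=s^j_1\cdots s^j_i,\\0&\text{otherwise.}\end{cases}$$
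This takes three coefficients for each $j$, and one indicator $\mathbf 1[i=|\mathbf p|]$ for each nonempty branching prefix $\mathbf p$. Each $y_i^j$ is then a linear function of $\mathbf B_i$, in which the indicator of $\mathbf p$ is used only if $j$ owns $\mathbf p$. Finally, $\mathbf B_0$ has $\lambda_{\varnothing}-\pi_{g(\varnothing)}$ in its output coordinates, where $\varnothing$ is the empty prompt.

**First layer.** Three heads write to fresh work coordinates. We describe them by their exponentiated scores. The scores themselves are bilinear in the stored coordinates.

1. The first head has weight $n-r$ on position $0$, weight $1$ elsewhere, and value $n\sigma_i$. Its denominator is $n$, so it outputs $\Delta_r$.
2. The second has weight $2n-2r$ on position $0$, weight $2+\sigma_i$ elsewhere, and value $\sigma_i/(2+\sigma_i)$. Its denominator is $A_r=2n+\Delta_r$, so it outputs $\Delta_r/A_r=1-2n/A_r$. Both $A_r$ and $1/A_r$ are now linear functions of the state.
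3. The third has weight $1$ on position $0$ and weight $c(z_i)$ elsewhere. Its denominator is $Z_r=1+\sum_{i=1}^rc(z_i)\le2kn$. Its value has coordinates $\mathbf 1[i=0]$ and $c(z_i)-2c(s^j_i)$ for each $j$. It outputs $1/Z_r$ and
$$G^j_r=\frac{D^j_r-P^j_r}{Z_r},\qquad\text{where }D^j_r=\sum_{i=1}^r\big(c(z_i)-c(s^j_i)\big)^2 .$$

**Second layer: the stack head.** Take
$$S(r,i)=i-n\,\mathbf 1[\sigma_i=-1]-9n^3\Big(\frac{A_i}{A_r}+\frac{A_r}{A_i}-2\Big).$$
For this to be bilinear in the two states, the state must contain $i$. We store $i$ in place of $\ln(2n-2i)$, which remains available as $\ln2+\ln(n-i)$.

The parenthesis equals $(\Delta_i-\Delta_r)^2/(A_iA_r)$. It is zero if $\Delta_i=\Delta_r$, and at least $1/(9n^2)$ otherwise. Hence $S(r,i)=i$ when $z_i$ does not close and $\Delta_i=\Delta_r$, and $S(r,i)\le i-n\le-1$ in all other cases. The top is the last position of the first kind, so the head selects it. With value $\pi_{g(z_i)}$, the selected value is $\pi_{g(\mathbf z)}$.

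**Second layer: the word heads.** Head $j\in[m]$ has value $y^j_i$ and the bilinear score function
$$S_j(r,i)=-4kn\Big(G^j_i+\frac{P^j_r}{Z_i}\Big)+\big(4knP^j_r-1\big)\mathbf 1[i=0].$$
Since $G^j_0=0$ and $Z_0=1$, we have $S_j(r,0)=-1$. For $1\le i\le r$,
$$S_j(r,i)=-4kn\,\frac{D^j_i+P^j_r-P^j_i}{Z_i}.$$
The numerator is a nonnegative integer. It vanishes exactly when $i=r$ and $\mathbf z$ is a prefix of $\mathbf s^j$. In every other case $S_j(r,i)\le-2$. So head $j$ selects position $r$ if $\mathbf z$ is a nonempty prefix of $\mathbf s^j$. Otherwise it selects position $0$, whose value is zero.

On a nonempty training prefix, only the owner contributes a correction. On the empty prompt, the correction comes from $\mathbf B_0$. On all other prompts there is none. The selected values therefore produce exactly the target logits.

**Memorization and generalization.** All second-layer values have sup norm at most $R=8\gamma k^2+\ln m$. Take $\beta=\ln\big(8(m+1)Rn^2/\varepsilon\big)$. The actual logits are then within $\varepsilon/(4n)$ of their targets.

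Consider the ideal sampler that follows $\mu$ on training prefixes and emits the default token elsewhere. It emits only legal tokens, and from a training prefix $\mathbf p$ it produces $\mu(\cdot\mid\mathbf p)$. The softmax of each target is within $2ke^{-\gamma}=\varepsilon/(4n)$ of the ideal next-token law. Coupling the two samplers step by step, they disagree with probability at most $\varepsilon/2$. This proves the total variation bound and generalization.

For the loss, use the empty prompt. Since $\mu(\mathbf s^j)\ge1/m$, the decoder gives $\mathbf s^j$ probability at least $\mu(\mathbf s^j)(1-m\varepsilon)$. The minimum cross-entropy is $-\sum_j\ln\mu(\mathbf s^j)$. The excess is at most $-m\ln(1-m\varepsilon)\le2m^2\varepsilon$.

**Size.** There are $10$ token coordinates, at most $3+5m+(m-1)$ positional ones, $m+3$ computed ones and at most $m+2$ output ones. The total is at most $8m+17$. The matrices $\mathbf E$, $\mathbf B$ and $\mathbf U$ have $O(k)$, $O(mN)$ and $O(k+m)$ nonzero entries respectively, and the heads have $O(m)$ in total. Every entry is bounded by a polynomial in $N,k,m,\ln(1/\varepsilon)$. $\square$

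### A.3.2 One training word, one head per layer

Let $\mathbf s$ be the training word. The token embedding stores the indicators of the start token and of closing brackets, together with $\sigma$, $\tau$ and $\tau^2$. The positional embedding stores $1$, $3^i$ and $\ln(n3^{n-i}-i)$.

The first head has weight $n3^{n-r}-r$ on position $0$, weight $1$ elsewhere, and value $n3^n\sigma_i$. It outputs $3^r\Delta_r$. The second head uses
$$S(r,i)=3^{r+i}(\Delta_r+1-\Delta_i)-n9^n\,\mathbf 1[\sigma_i=-1],$$
which is integer-valued and bilinear in the two states. At the top, $S(r,t)=3^{r+t}\ge1$. Closing brackets have negative score. Opening brackets after $t$ have $\Delta_i\ge\Delta_r+1$, so their score is at most $0$. For $i=t-l$ with $l\ge1$, we have $\Delta_r-\Delta_i\le l$, so $S(r,i)\le(1+l)3^{-l}S(r,t)<S(r,t)$. The head therefore selects the top.

As in Richard's construction, we steer the stack size towards that of $\mathbf s$. Put $\theta_r=(\Delta_r(\mathbf s)+\Delta_{r+1}(\mathbf s))/2$. This is a half-integer between $\frac12$ and $n-r-\frac12$. The target logits are
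$$(_a\ \mapsto\ -\gamma\big(a-\tau(s_{r+1})\big)^2,\qquad\qquad )_a\ \mapsto\ -\gamma(a-\tau_t)^2+\gamma3^r(\Delta_r-\theta_r).$$
They use six output coordinates, namely $1,a,a^2$ on opening brackets and on closing brackets. The first head writes $\gamma3^r\Delta_r$, the second writes $-\gamma(a-\tau_t)^2$, and $\mathbf B_r$ holds the rest. The dimension is $5+3+1+6=15$.

If $\Delta_r>\theta_r$, the stack is nonempty and the largest logit closes the top. If $\Delta_r<\theta_r$, then $\Delta_r<n-r$ and the largest logit opens a bracket of type $\tau(s_{r+1})$. Both moves are legal and win by at least $\gamma/2$. On a prefix of $\mathbf s$ we have $\Delta_r-\theta_r=-\sigma(s_{r+1})/2$, so the winner is $s_{r+1}$. Take $\gamma=2\ln(8kn/\varepsilon)$ and $\beta=\ln(8\gamma k^2n^2/\varepsilon)$. The coupling and loss estimates of A.3.1 then apply unchanged. $\square$

## A.4 Proof of Proposition 4.2

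In A.3.1, the logits are obtained from the weights in a bounded number of stages. Each stage is a sum of polynomially many products of bounded degree, or a softmax, whose partial derivatives are at most $1$ in absolute value. If each weight moves by at most $1$, all states and scores stay polynomially bounded. The logits are therefore Lipschitz in the weights on that neighborhood, with a constant polynomial in $N,k,m,1/\varepsilon$.

Rounding the nonzero weights to $O(\log(2Nkm/\varepsilon))$ bits thus moves each logit by at most $\varepsilon/(2n)$. This fits in the slack of $\varepsilon/2$ left in A.3.1. Listing these weights with their indices gives the upper bound.

For the lower bound, the uniform laws on two different $m$-element subsets of $\mathcal D^k_{2N}$ are at total variation distance at least $1/m>2\varepsilon$. They require different predictors, so
$$2^L\ge\binom{|\mathcal D^k_{2N}|}{m}\ge\Big(\frac{|\mathcal D^k_{2N}|}{m}\Big)^m\ge|\mathcal D^k_{2N}|^{m/2}.$$
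Finally $|\mathcal D^k_{2N}|=k^NC_N\ge(2k)^N/2$, where $C_N\ge2^{N-1}$ is the Catalan number. $\square$
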